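\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\JDD}{\mathrm{JDD}_b}
\newcommand{\E}{\mathbf{E}}

\title{A Counting Proof for the Joint Distribution Discrepancy Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem behind the test of Solera and Palazzi~\cite{solera} for the equality of two joint distributions. We expand one even power of the test statistic, count the terms that are not cancelled by exchanging observations between the samples, and apply Markov's inequality. The proof needs no McDiarmid inequality, martingale, exponential moment or Rademacher average. It yields the stated critical value for every sample size and confidence level, with arbitrary dependence between inputs and targets.
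\end{abstract}

\section{Introduction}
\label{sec:intro}
A predictor trained on pairs $(x,y)\sim p$ may become unreliable once it is fed pairs $(x',y')\sim q$ with $q\neq p$. To detect such a shift, Solera and Palazzi~\cite{solera} compare a kernel distance between the two samples with an explicit critical value. Their main theorem bounds the probability of a false alarm. The purpose of this note is to prove that theorem from first principles, in a few lines.

Bounds of this kind are usually obtained in two stages: one estimates the mean of the statistic, and then invokes a concentration theorem for the deviations from the mean. Under the null hypothesis, however, the two samples are interchangeable one observation at a time. This symmetry lets us replace both stages by a count of the sequences in which every symbol occurs an even number of times.

\section{Preliminaries}
\label{sec:prelim}
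The statistic is the \emph{Joint Distribution Discrepancy} (JDD) of Long~\emph{et al.}~\cite{long}, which is the \emph{Maximum Mean Discrepancy} (MMD) of Gretton~\emph{et al.}~\cite{gretton} for a product kernel. Let $k_\phi$ and $k_\psi$ be measurable positive semidefinite kernels on $\mathcal X$ and $\mathcal Y$, with feature maps $\phi$ and $\psi$. As in~\cite{solera}, both kernels take values in $[0,K]$, where $K>0$. Hence
\begin{equation}
\label{eq:kernel}
\langle\phi(x)\otimes\psi(y),\,\phi(x')\otimes\psi(y')\rangle=k_\phi(x,x')\,k_\psi(y,y')\in[0,K^2].
\end{equation}
The observations $(x_i,y_i)\sim p$, $1\le i\le m$, and $(x'_j,y'_j)\sim q$, $1\le j\le n$, are drawn independently. Nothing is assumed about how the two coordinates of one observation depend on each other.

\begin{definition}[Empirical JDD~\cite{long,solera}]
The biased empirical discrepancy between the samples is
\begin{equation}
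\label{eq:jdd}
\JDD=\Bigl\|\frac1m\sum_{i=1}^m\phi(x_i)\otimes\psi(y_i)-\frac1n\sum_{j=1}^n\phi(x'_j)\otimes\psi(y'_j)\Bigr\|.
\end{equation}
\end{definition}

In~\cite{solera} the statistic is also written as the supremum, over $f$ and $g$ of norm at most one, of the inner product of $f\otimes g$ with the vector in Eq.~\eqref{eq:jdd}. That supremum is at most the norm, so our upper bound covers both expressions.

The argument of Solera and Palazzi combines McDiarmid's inequality~\cite{mcdiarmid}, a ghost sample and a joint Rademacher average, and treats inputs and targets as independent. With $t=-\log(1-\alpha)$, its two estimates add up to $\sqrt{8K^2/m}\,(\sqrt2+\sqrt t)$, which exceeds the announced value $\sqrt{8K^2/m}\,\sqrt{2+t}$. The announced value is nevertheless correct. For $p=q$ and $m=n$, Theorem~8 of Gretton~\emph{et al.}~\cite{gretton}, applied to the product kernel, gives the stronger bound
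\begin{equation}
\label{eq:gretton}
\Pr\Bigl(\JDD>\sqrt{2K^2/m}\,\bigl(1+\sqrt{2t}\bigr)\Bigr)\le e^{-t}.
\end{equation}

The shortest earlier route we know bounds the mean of the norm by the root of its second moment and then applies McDiarmid's inequality; see Bach~\cite[Prop.~12]{bach} or Boucheron~\emph{et al.}~\cite[Example~6.3]{blm}. The work then lies in the cited inequality, whose standard proof takes a martingale decomposition, Hoeffding's lemma and a Chernoff bound. One may instead use the martingale inequality of Pinelis~\cite{pinelis-mart} (see Park and Muandet~\cite[Prop.~A.3]{park} for a simplified proof), or linearise the squared norm with an auxiliary Gaussian vector, as in Hsu~\emph{et al.}~\cite{hsu}. All these routes pass through estimates of exponential moments, which our proof avoids.

The ideas we use in their place are classical. Expanding an even power and discarding odd terms is the textbook proof of Khintchine's inequality~\cite{khintchine}. Efron~\cite{efron} and Eaton and Efron~\cite{eaton} bounded even moments of test statistics under sign symmetry, and our moment estimate can also be deduced from the general comparison theorem of Pinelis~\cite[Thm.~4.1]{pinelis-hot}. The correspondence between exchanging paired observations and changing signs is familiar from the wild bootstrap for the MMD; see Schrab~\emph{et al.}~\cite{schrab}. Our contribution is the observation that, for this test, the expansion can be bounded term by term using Eq.~\eqref{eq:kernel} alone, and that this suffices to prove the theorem. None of the results just cited is used in the proof.

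\section{The test}
\label{sec:test}
The test rejects the hypothesis $p=q$ when $\JDD$ is large. The following statement, which is Theorem~1 of~\cite{solera}, supplies the critical value.

\begin{theorem}
\label{thm:test}
In the setting of Sec.~\ref{sec:prelim}, suppose that $p=q$ and $m=n$. For every $\alpha\in(0,1)$, the inequality
\begin{equation}
\label{eq:test}
\JDD\le\sqrt{\frac{8K^2}{m}\bigl(2-\log(1-\alpha)\bigr)}
\end{equation}
holds with probability at least $\alpha$. Thus, rejecting $p=q$ when Eq.~\eqref{eq:test} fails has Type~I error probability at most $1-\alpha$.
\end{theorem}

The whole proof is in Secs.~\ref{sec:count} and~\ref{sec:proof}. We keep the parameter $\alpha$ of~\cite{solera}, where it is called the significance level. In the usual terminology it is the confidence level.

\section{An example}
\label{sec:example}
A case that can be computed by hand clarifies the statement. Let $p=q$ be uniform on $\{(0,0),(1,1)\}$, so that the input determines the target. Let both kernels equal $K$ on equal arguments and $0$ otherwise. Then
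\[
\JDD=\frac{\sqrt2\,K}{m}\Bigl|\sum_{i=1}^m(x_i-x'_i)\Bigr|,
\]
while the supremum over products $f\otimes g$ is smaller by a factor $\sqrt2$. The two expressions for the statistic can therefore differ, and Theorem~\ref{thm:test} bounds the larger one.

For $m=17$, both expressions are at least $K$ on an event of probability $2^{-33}$. As $\alpha\to0$, the critical value tends to $4K/\sqrt{17}<K$. So $\alpha$ itself cannot be read, over its whole range, as a bound on the Type~I error.

\section{Limitations and conclusions}
Theorem~\ref{thm:test} follows from a symmetry, a count and Markov's inequality. Observations are exchanged as whole pairs $(x,y)$, so the dependence between input and target, listed as a limitation in~\cite{solera}, plays no role. The simplification costs nothing in the constants: Sec.~\ref{sec:extra} shows that the same count recovers Eq.~\eqref{eq:gretton}, and that it extends to $m\neq n$. The symmetry does require $p=q$. Unlike McDiarmid's inequality, the argument as given says nothing about fluctuations under the alternative, which are outside the scope of Theorem~\ref{thm:test}.

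\section{Appendices}

\subsection{Preliminaries to the proof}
\label{sec:count}
Call a sequence \emph{even} if each symbol occurs in it an even number of times, and write $(2r-1)!!=1\cdot3\cdots(2r-1)$.

\begin{theorem}[Number of even sequences]
\label{thm:count}
For integers $m,r\ge1$, the number of even sequences in $\{1,\dots,m\}^{2r}$ is at most $(2r-1)!!\,m^r\le(rm)^r$.
\end{theorem}
\begin{proof}
Every even sequence is obtained by splitting the $2r$ positions into pairs and giving each pair a symbol. There are $(2r-1)!!$ splittings, as one sees by repeatedly choosing a partner for the first free position, and $m^r$ choices of symbols. The $r$ numbers $1,3,\dots,2r-1$ have arithmetic mean $r$, so their product is at most $r^r$.
\end{proof}

\subsection{Proof of Theorem 1}
\label{sec:proof}
Put $v_i=\phi(x_i)\otimes\psi(y_i)-\phi(x'_i)\otimes\psi(y'_i)$, so that $\JDD^2=m^{-2}\sum_{i,j}\langle v_i,v_j\rangle$. By Eq.~\eqref{eq:kernel}, each $\langle v_i,v_j\rangle$ is a sum of two numbers in $[0,K^2]$ minus two others, so $|\langle v_i,v_j\rangle|\le2K^2$. For an integer $r\ge1$, expanding the power gives
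\[
\E\bigl[\JDD^{2r}\bigr]=\frac1{m^{2r}}\sum_{i_1,\dots,i_{2r}=1}^m\E\bigl[\langle v_{i_1},v_{i_2}\rangle\cdots\langle v_{i_{2r-1}},v_{i_{2r}}\rangle\bigr].
\]
Since $p=q$, exchanging $(x_i,y_i)$ with $(x'_i,y'_i)$ preserves the law of the data. It turns $v_i$ into $-v_i$ and fixes every other $v_j$. A term in which some index occurs an odd number of times therefore equals its own negative, and vanishes. Each remaining term is at most $(2K^2)^r$, so Theorem~\ref{thm:count} yields
\begin{equation}
\label{eq:moment}
\E\bigl[\JDD^{2r}\bigr]\le(2r-1)!!\Bigl(\frac{2K^2}{m}\Bigr)^r\le\Bigl(\frac{2K^2r}{m}\Bigr)^r.
\end{equation}
Now take $u=2-\log(1-\alpha)$ and $r=\lfloor u\rfloor$. Markov's inequality for $\JDD^{2r}$ gives
\[
\Pr\Bigl(\JDD^2>\frac{8K^2u}{m}\Bigr)\le\Bigl(\frac{r}{4u}\Bigr)^r\le e^{-r}\le e^{2-u}=1-\alpha,
\]
which is the claim. \qed

\subsection{Two by-products}
\label{sec:extra}
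Neither of the following remarks is needed for Theorem~\ref{thm:test}.

\paragraph{Unequal sample sizes.}
Let $p=q$ and $m\le n$. The vector in Eq.~\eqref{eq:jdd} is the average of the analogous vectors formed with all $m$-element subsets of the second sample. Since $\|\cdot\|^{2r}$ is convex, Eq.~\eqref{eq:moment} remains true. Theorem~\ref{thm:test} thus holds for all sample sizes, with $\min(m,n)$ in place of $m$.

\paragraph{The sharper critical value.}
Let $T=m\,\JDD^2/(2K^2)$. By the first inequality in Eq.~\eqref{eq:moment}, for $0\le\lambda<1/2$,
\[
\E\bigl[e^{\lambda T}\bigr]\le1+\sum_{r\ge1}\frac{(2r-1)!!}{r!}\lambda^r=(1-2\lambda)^{-1/2}.
\]
For $s\ge1$, Markov's inequality with $\lambda=(1-s^{-2})/2$, followed by $s\le e^{s-1}$, gives
\[
\Pr(T>s^2)\le s\,e^{-(s^2-1)/2}\le e^{-(s-1)^2/2}.
\]
The choice $s=1+\sqrt{2t}$ is Eq.~\eqref{eq:gretton}.

\begin{thebibliography}{99}

\bibitem{solera}
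F.~Solera and A.~Palazzi.
A statistical test for joint distributions equivalence.
arXiv:1607.07270, 2016.

\bibitem{long}
M.~Long, H.~Zhu, J.~Wang, and M.~I. Jordan.
Deep transfer learning with joint adaptation networks.
In \emph{ICML}, 2017. First version: arXiv:1605.06636, 2016.

\bibitem{gretton}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola.
A kernel two-sample test.
\emph{Journal of Machine Learning Research}, 13:723--773, 2012.

\bibitem{mcdiarmid}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{bach}
F.~Bach.
High-dimensional non-linear variable selection through hierarchical kernel learning.
arXiv:0909.0844, 2009.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

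\bibitem{pinelis-mart}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22:1679--1706, 1994.

\bibitem{park}
J.~Park and K.~Muandet.
Towards empirical process theory for vector-valued functions: metric entropy of smooth function classes.
arXiv:2202.04415, 2022.

\bibitem{hsu}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17, 2012.

\bibitem{khintchine}
A.~Khintchine.
\"Uber dyadische Br\"uche.
\emph{Mathematische Zeitschrift}, 18:109--116, 1923.

\bibitem{efron}
B.~Efron.
Student's $t$-test under symmetry conditions.
\emph{Journal of the American Statistical Association}, 64:1278--1302, 1969.

\bibitem{eaton}
M.~L. Eaton and B.~Efron.
Hotelling's $T^2$ test under symmetry conditions.
\emph{Journal of the American Statistical Association}, 65:702--711, 1970.

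\bibitem{pinelis-hot}
I.~Pinelis.
Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition.
\emph{Annals of Statistics}, 22:357--368, 1994. Theorem numbering as in arXiv:math/0701806.

\bibitem{schrab}
A.~Schrab, I.~Kim, M.~Albert, B.~Laurent, B.~Guedj, and A.~Gretton.
MMD aggregated two-sample test.
\emph{Journal of Machine Learning Research}, 24, 2023.

\end{thebibliography}
\end{document}
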